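\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\Large Point Identification and Minimax Rates for Regression Discontinuity
with a Rounded Running Variable and Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sharp regression discontinuity (RD) designs in which only the bin containing the running variable is recorded and the cutoff is a bin boundary. Bin means only bound the treatment effect. We show that the effect is point identified from two bins on each side, provided that on each side the regression function is continuous and monotone over these bins and the errors are symmetric and independent of the running variable. The error laws and the distribution of the running variable within bins are unknown. Under additional smoothness and slope bounds, we construct a confidence interval that is valid in finite samples for all symmetric error laws. Without knowing the law, it attains the minimax rate for normal, normal mixture, $t_3$ and stable errors, and the minimax rate up to a logarithm for Laplace errors. With two derivatives the rates are $(\log\log n/\log n)^4$ for normal errors and $n^{-2/7}$ for Laplace errors, while the worst-case bias of every linear smoother stays bounded away from zero. Heteroskedasticity within bins can destroy identification.
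\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design recovers a treatment effect by comparing units whose running variable lies just above and just below a cutoff. Many data sets do not record that variable exactly. Age is reported in years, income in brackets and scores in grades. One then cannot approach the cutoff, however large the sample is. Lee and Card (2008) drew attention to discrete running variables. Dong (2015) corrects for rounding when the regression function is a polynomial and moments of the rounding error are known, and Bartalotti, Brummet and Dieterle (2021) use auxiliary data. Nonparametric treatments give bounds, either from monotonicity (Manski and Tamer, 2002) or from a curvature restriction (Koles\'ar and Rothe, 2018; Imbens and Wager, 2019). With fixed bins, these bounds do not shrink to a point.

All of these methods work with conditional means. Huang and Zhan (2020), building on Kai, Li and Zou (2010), propose to use more of the outcome distribution in RD. They assume independent symmetric errors and show that a nonlinear smoother can have smaller variance than local linear regression; see Young, Shah and Samworth (2026) for recent work in this direction. When the running variable is observed, their gain is a constant factor. This paper shows that when it is rounded, the same kind of assumption changes what is identified.

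We make three contributions. First, we prove that the RD effect is point identified from the outcome distributions in four bins. We need a regression function that is continuous and monotone over the two bins on each side, errors that are independent of the running variable on each side, and a symmetry condition that also holds when both sides share one arbitrary error law. No moments, derivatives, auxiliary data or knowledge of the rounding error are used. Symmetric errors with unbounded support may also have a different scale in every bin. Second, for symmetric errors with one law on each side, and under smoothness and slope bounds, we give a confidence interval with finite-sample coverage. Its length adapts to the unknown error laws. Third, we prove lower bounds which show that this length has the best possible order for a range of laws, even if the law is known. The range includes the five laws in the simulations of Huang and Zhan (2020), with a logarithmic gap for the Laplace law. For smooth error densities the optimal rates are logarithmic, so identification does not come cheaply.

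Several of our tools are borrowed. Removing a common convolution factor by cross-convolving two channels is due to Xu et al.\ (1995). Delaigle and Hall (2016) and Florens, Simar and Van Keilegom (2020) exploit symmetry of an unknown error law, under conditions that exclude symmetric convolution factors in the signal. We need no such condition, because we target the ends of the support and use continuity across bins. Analytic continuation of characteristic functions appears in Evdokimov and White (2012) and Gassiat, Le Corff and Leh\'ericy (2022), and Schennach and Hu (2013) use independence in place of side information under classical measurement error. With a \emph{known} error law, a single bin poses the endpoint problem of Goldenshluger and Tsybakov (2004) or the uncoupled regression problem of Rigollet and Weed (2019); like the latter, we obtain lower bounds by matching moments. Our Laplace exponent is the change-point exponent of Goldenshluger, Tsybakov and Zeevi (2006). To our knowledge, the identification result and the rates with unknown error laws are new.

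Section 2 introduces the model and the identification theorem. Section 3 treats inference and optimal rates. Section 4 gives two extensions, and Section 5 concludes. All proofs are in the Supplement.

\section{Regression discontinuity and rounding}

\subsection{Rounded running variable: setup and notation}

Units with $X\ge0$ are treated, and
\begin{equation}
Y=m(X)+\epsilon,\qquad \tau=m(0+)-m(0-).
\end{equation}
Let $x_{-2}<x_{-1}<0<x_1<x_2$. We call the intervals
$[x_{-2},x_{-1})$, $[x_{-1},0)$, $[0,x_1)$ and $[x_1,x_2)$ bins $-2$, $-1$, $1$ and $2$. The researcher observes $Y$ and the label $J$ of the bin, but not $X$. The numbers $x_j$ need not be known.

Given $J=j$, let $P_j$, $\mu_j$ and $F_j$ be the laws of $Y$, $m(X)$ and $\epsilon$. A \emph{structure} consists of $m$ and the joint law of $(X,\epsilon)$.

\subsection{Identification from two bins on each side}

\begin{assumption}
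The function $m$ is bounded, continuous and monotone on $[x_{-2},0)$, and also on $[0,x_2)$. The directions are unknown and may differ.
\end{assumption}

\begin{assumption}
Every nondegenerate subinterval of $[x_{-2},x_2)$ has positive probability under $X$. Given $J$, the error $\epsilon$ is independent of $X$.
\end{assumption}

\begin{assumption}
One of the following holds.
\begin{itemize}
\item[(a)] $F_1=F_2=F_+$ and $F_{-1}=F_{-2}=F_-$. The difference of independent draws from $F_+$ and $F_-$ is symmetric about zero.
\item[(b)] On each side, the two error laws are symmetric about zero, have unbounded support, and differ only by an unknown scale factor.
\end{itemize}
\end{assumption}

Assumption 1 holds for narrow bins if the one-sided derivatives of $m$ are continuous and nonzero at the cutoff. Assumption 2 carries the substantive restriction. Assumption 3(a) holds if $F_+$ and $F_-$ are both symmetric. It also holds if they are equal, or if treatment adds an independent symmetric term to an arbitrary error. Assumption 3(b) covers the model of Huang and Zhan (2020) when their conditional standard deviation depends on the recorded bin. It does not cover a standard deviation that varies inside a bin.

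\begin{theorem}\label{thm:id}
Suppose two structures satisfy Assumptions 1 and 2 and the same part of Assumption 3. If they generate the same $P_{-2},P_{-1},P_1,P_2$, then they have the same $\tau$.
\end{theorem}

To see why, let $c_j$ and $l_j$ be the center and length of the range of $m$ over bin $j$. The ranges in bins 1 and 2 meet at an endpoint, so $l_1+l_2=2|c_2-c_1|$. Hence
\begin{equation}\label{eq:formula}
m(0+)=c_1-\tfrac12(c_2-c_1)+\tfrac14\sgn(c_2-c_1)\,(l_2-l_1),
\end{equation}
and $m(0-)$ is given by the same formula with bins $-1$ and $-2$. Under Assumption 3(a), the error cancels from the ratio of the characteristic functions of $P_2$ and $P_1$ near zero. That ratio extends to a meromorphic function, whose growth along the imaginary axis reveals $c_2-c_1$ and $l_2-l_1$. Symmetry then reveals $c_1-c_{-1}$.

The next result shows that none of the main ingredients can simply be dropped.

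\begin{proposition}\label{prop:fail}
Point identification of $\tau$ fails in each of the following cases.
\begin{itemize}
\item[(i)] Only bins $-1$ and $1$ are observed, even if $F_+=F_-$ is symmetric.
\item[(ii)] The symmetry in Assumption 3(a) is replaced by zero error means.
\item[(iii)] The function $m$ is continuous on each side but need not be monotone.
\item[(iv)] The error is $\sigma(X)\eta$ with $\sigma$ continuous and positive on each side, even if $\eta$ is known to be uniform on $[-1,1]$ and independent of $X$.
\end{itemize}
\end{proposition}

\section{Inference at the cutoff}

We condition on the bin labels and suppose there are $n$ independent observations in each of the four bins. Fix an integer $s\ge1$, a constant $M>1$ and a level $\alpha\in(0,1/4]$. Let $\mathcal H$ be the set of laws whose density $h$ is supported on an interval and satisfies, on that interval,
\[
h\ge 1/M,\qquad |h^{(i)}|\le M\quad(0\le i\le s).
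\]
Here $h^{(s-1)}$ is Lipschitz and the last bound holds almost everywhere.

\begin{assumption}
$F_1=F_2=F_+$ and $F_{-1}=F_{-2}=F_-$, and both laws are symmetric about zero.
\end{assumption}

\begin{assumption}
$\mu_j\in\mathcal H$ for all four bins.
\end{assumption}

Assumption 5 holds for some $M$ under familiar conditions: on each bin, $m$ has $s+1$ bounded derivatives and a slope bounded away from zero, and the density of $X$ is bounded away from zero and has $s$ bounded derivatives. Thus $s=1$ corresponds to the usual bound on $m''$. Let $\mathcal M$ be the set of structures satisfying Assumptions 1, 2, 4 and 5.

\subsection{The confidence interval}

Write $\varphi_P$ for the characteristic function of $P$, and $\varphi_\pm$ for those of $F_\pm$. Define two distances,
\[
d_1(P,Q)^2=\int\frac{|\varphi_P(t)-\varphi_Q(t)|^2}{\pi(1+t^2)}\,dt,
\qquad
d_2(P,Q)=\sup_I\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|,
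\]
where $I$ ranges over all intervals, including half-lines. Let $\mathbb P_j$ be the empirical law in bin $j$. Since $P_j$ is continuous, the distribution of $d_2(\mathbb P_j,P_j)$ depends only on $n$. Let $z_n$ be its $(1-\alpha/8)$-quantile.

We \emph{accept} a structure in $\mathcal M$ if its outcome laws $\tilde P_j$ satisfy
\begin{equation}\label{eq:accept}
d_1(\mathbb P_j,\tilde P_j)\le\sqrt{8/(\alpha n)},\qquad
d_2(\mathbb P_j,\tilde P_j)\le z_n
\end{equation}
in all four bins. Let $\mathrm{CI}_n$ be the smallest closed interval containing the effects of all accepted structures, or $\{0\}$ if there are none. It depends on $(s,M,\alpha)$, but involves no bandwidth and no information about the errors beyond Assumptions 2 and 4.

Put $\kappa=1/(16s+32)$ and
\begin{equation}\label{eq:rho}
\rho_n(T)=
\begin{cases}
\left(\dfrac{\log(e\log n/T)}{\log n}\right)^2, & T<\log n,\\[10pt]
\dfrac1{T\log n}, & T\ge\log n.
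\end{cases}
\end{equation}
We say that a law is of \emph{Laplace type} $\gamma$ if its characteristic function is $(1+\varsigma^2t^2)^{-\gamma/2}$ for a fixed $\varsigma>0$ and an even integer $\gamma\ge2$. The Laplace law has $\gamma=2$.

\begin{theorem}\label{thm:upper}
For every $n$ and every structure in $\mathcal M$, there is an event of probability at least $1-\alpha$ on which $\tau\in\mathrm{CI}_n$. On that event the following bounds hold for $n\ge n_0$.
\begin{itemize}
\item[(i)] If $T\in[n^{-\kappa},n^{\kappa}]$ and $|\varphi_\pm(t)|\ge n^{-1/8}$ for $|t|\le T$, then the length of $\mathrm{CI}_n$ is at most $C\rho_n(T)^{s+1}$.
\item[(ii)] If $F_+$ and $F_-$ are of Laplace type $\gamma$, then the length is at most
$C(\log n/n)^{(s+1)/(2s+2\gamma+1)}$.
\end{itemize}
The constants $C$ and $n_0$ depend only on $(s,M,\alpha)$, and in (ii) also on $\gamma$ and the two scales.
\end{theorem}

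\begin{remark}
Every characteristic function is near one on some neighborhood of zero. Part (i) therefore gives length $O((\log\log n/\log n)^{2s+2})$ for every fixed pair of symmetric error laws. The laws may have no moments, and their characteristic functions may have zeros.
\end{remark}

\subsection{Lower bounds}

A \emph{linear smoother} is an affine function of the outcomes whose coefficients depend only on the bin labels. Local polynomial estimators with weights determined by the design are of this form.

\begin{theorem}\label{thm:lower}
Consider the structures in $\mathcal M$ for which $X$ is uniform within bins and $F_+=F_-=F$ is a known law with characteristic function $\varphi$. Let $n\ge n_0$.
\begin{itemize}
\item[(i)] Suppose $T\in[n^{-\kappa},n^\kappa]$, $\varphi$ is continuously differentiable on $|t|\ge T$, and
$\int_{|t|\ge T}(\varphi^2+\varphi'^2)\,dt\le n^{-4}$.
Then every estimator has error at least $c\rho_n(T)^{s+1}$ with probability at least $1/3$ under some such structure.
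\item[(ii)] If $F$ is of Laplace type $\gamma$, the same holds with error $cn^{-(s+1)/(2s+2\gamma+1)}$.
\item[(iii)] If $F$ has a mean, every linear smoother has absolute bias at least $c$ under some such structure.
\end{itemize}
The constants $c>0$ and $n_0$ depend only on $(s,M)$, and in (ii) also on $F$.
\end{theorem}

\subsection{Rates across error distributions}

For a set $\mathcal F$ of symmetric laws, let $R_n(\mathcal F)$ be the infimum of the numbers $x$ for which some estimator satisfies $\Pr(|\hat\tau-\tau|>x)\le\alpha$ under all structures in $\mathcal M$ with $F_\pm\in\mathcal F$.

\begin{corollary}\label{cor:rates}
Let $n$ be large.
\begin{itemize}
\item[(i)] If $\mathcal F$ consists of all symmetric laws with variance at most $\sigma^2$, then uniformly in $1\le\sigma\le n^\kappa$,
\[
R_n(\mathcal F)\asymp\left(\frac{\log(e\sigma\log n)}{\log n}\right)^{2s+2}.
\]
\item[(ii)] If $\mathcal F$ consists of one fixed law in Table 1, then $R_n(\mathcal F)$ has the order shown there. For the Laplace law, the upper bound has $n/\log n$ in place of $n$.
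\end{itemize}
The midpoint of $\mathrm{CI}_n$ attains all the upper bounds.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Minimax rates with a rounded running variable}
\medskip
\begin{tabular}{ll}
\toprule
Error distribution & Rate\\
\midrule
Normal, or a finite scale mixture of normals & $(\log\log n/\log n)^{2s+2}$\\
Symmetric stable with index $\beta\in(1,2)$ & $(\log\log n/\log n)^{2s+2}$\\
Student $t_3$ & $(\log n)^{-(2s+2)}$\\
Symmetric stable with index $\beta\in(0,1]$ & $(\log n)^{-(s+1)(1+1/\beta)}$\\
Laplace & $n^{-(s+1)/(2s+5)}$\\
\bottomrule
\end{tabular}
\end{table}

Normal errors are least favorable, and the slowest rate is the same whether or not the error law is known. Departures from normality can improve the rate itself. With Laplace errors, the exponent approaches $1/2$ as $s$ grows, although the bins stay fixed.

\begin{remark}
Assumption 5 sets the units so that $m$ varies by order one over a bin. Thus $\sigma$ is the ratio of the noise to the within-bin signal, and it is large when bins are narrow. For $1\le\sigma\le n^\kappa$, part (i) shows that the worst-case error becomes negligible relative to that signal exactly when $\log\sigma=o(\log n)$.
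\end{remark}

\section{Extensions}

\subsection{Asymmetric errors}

Replace Assumption 4 by the condition that all four bins share one arbitrary error law, and define $\mathrm{CI}_n$ over this model. The coverage statement and part (i) of Theorem \ref{thm:upper} remain true. Indeed, Lemma \ref{lem:stable} applies to any two bins and to their two reflections. It therefore controls all differences $c_j-c_k$ and $l_j-l_k$, and by \eqref{eq:formula} the effect depends on nothing else.

\subsection{Small departures from independence}

Suppose the observed outcome is $m(X)+\epsilon+\epsilon^*$, where $(m,X,\epsilon)$ belongs to $\mathcal M$ and $\epsilon^*$ is arbitrary with $E(|\epsilon^*|\mid J)\le\omega$. This allows heteroskedasticity within bins. The extra term moves each characteristic function by at most $\min(2,\omega|t|)$, and so moves each $P_j$ by at most $2\sqrt\omega$ in $d_1$.

Add $2\sqrt\omega$ to the first radius in \eqref{eq:accept} and drop the second condition. Coverage is preserved. Part (i) of Theorem \ref{thm:upper} then holds with $\min(n,1/\omega)$ in place of $n$, because its proof uses $n$ only through the bound on $d_1$.

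\section{Conclusions}

With a monotone regression function and independent errors that satisfy a symmetry condition, rounding the running variable does not prevent point identification of a sharp RD effect. The information is invisible to linear smoothers. Under smoothness and slope bounds, one confidence interval extracts it at the optimal rate for the laws in Table 1, up to a logarithm in the Laplace case.

Several questions remain. We have no rates under Assumption 3(b). We do not know whether identification survives a scale that varies within bins when the errors have full support, since the example in Proposition \ref{prop:fail}(iv) has bounded errors. Fuzzy designs are not covered. Finally, $\mathrm{CI}_n$ is defined by a nonconvex optimization problem, and we have not studied its computation.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bartalotti, O., Brummet, Q. and Dieterle, S. (2021). A correction for regression discontinuity designs with group-specific mismeasurement of the running variable. \emph{J. Bus. Econom. Statist.} 39.

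Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{J. R. Stat. Soc. B} 78.

Dong, Y. (2015). Regression discontinuity applications with rounding errors in the running variable. \emph{J. Appl. Econometrics} 30.

Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. \emph{Econometric Theory} 28.

Florens, J.-P., Simar, L. and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. \emph{J. Amer. Statist. Assoc.} 115.

Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. \emph{Statist. Probab. Lett.} 68.

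Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. \emph{Ann. Statist.} 34.

Huang, X. and Zhan, Z. (2020). Local composite quantile regression for regression discontinuity. arXiv:2009.03716.

Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs. \emph{Rev. Econ. Stat.} 101.

Kai, B., Li, R. and Zou, H. (2010). Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. \emph{J. R. Stat. Soc. B} 72.

Koles\'ar, M. and Rothe, C. (2018). Inference in regression discontinuity designs with a discrete running variable. \emph{Amer. Econ. Rev.} 108.

Lee, D. S. and Card, D. (2008). Regression discontinuity inference with specification error. \emph{J. Econometrics} 142.

Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. \emph{Econometrica} 70.

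Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference} 8.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
\par}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Supplementary material}

\subsection*{S.1\quad Notation}

For a law $\mu$, let $\mu^\vee$ be its reflection about zero. If $\mu$ has compact support, let $u(\mu)$ be the upper end of the support. Then $u(\mu*\nu)=u(\mu)+u(\nu)$. Under Assumptions 1 and 2,
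\[
P_j=\mu_j*F_j,\qquad
c_j=\tfrac12\{u(\mu_j)-u(\mu_j^\vee)\},\qquad
l_j=u(\mu_j)+u(\mu_j^\vee).
\]
Tildes mark quantities of a second structure. The constants $c$ and $C$ may change from line to line and depend only on the parameters listed in the theorem being proved. Members of $\mathcal H$ have supports of length between $1/M$ and $M$. We put $W=2M$.

Suppose $P=\mu*F$, $Q=\nu*F$, $\tilde P=\tilde\mu*\tilde F$ and $\tilde Q=\tilde\nu*\tilde F$, where $\mu,\nu,\tilde\mu,\tilde\nu$ have compact support. Define
\begin{equation}\label{eq:AB}
A=\mu*\tilde\nu,\qquad B=\nu*\tilde\mu .
\end{equation}
Because $\tilde P*\tilde\nu=\tilde Q*\tilde\mu$, we have
\begin{align}
(A-B)*F&=(P-\tilde P)*\tilde\nu-(Q-\tilde Q)*\tilde\mu,\label{eq:cross}\\
u(A)-u(B)&=\{u(\mu)-u(\nu)\}-\{u(\tilde\mu)-u(\tilde\nu)\}.\label{eq:ends}
\end{align}

We use the following classical facts.
\begin{itemize}
\item[(F1)] Let $p$ be a polynomial of degree at most $k$ with $|p|\le1$ on $[0,L]$. Then $|p'|\le2k^2/L$ on $[0,L]$ (Markov), and $|p(y)|\le(2|2y/L-1|)^k$ outside $[0,L]$ (Chebyshev).
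\item[(F2)] An entire function of exponential type $T$ that is in $L^2(\mathbb R)$ has Fourier transform supported in $[-T,T]$ (Paley--Wiener). If $V\in L^1$ has Fourier transform supported in $[-T,T]$, then $\|V^{(k)}\|_1\le T^k\|V\|_1$ (Bernstein).
\item[(F3)] If $g$ has Fourier transform $\xi$, then $\|g\|_1\le C(\|\xi\|_2+\|\xi'\|_2)$.
\item[(F4)] $z_n\le C\sqrt{\log n/n}$ for $n\ge2$. This is the Vapnik--Chervonenkis inequality for relative deviations, applied to intervals; see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).
\end{itemize}

\subsection*{S.2\quad Lemmas and proofs for Theorem \ref{thm:id} and Proposition \ref{prop:fail}}

\begin{lemma}\label{lem:exact}
In the setting of \eqref{eq:AB}, if $P=\tilde P$ and $Q=\tilde Q$, then
$u(\mu)-u(\nu)=u(\tilde\mu)-u(\tilde\nu)$.
\end{lemma}

\begin{proof}
By \eqref{eq:cross}, $(\varphi_A-\varphi_B)\varphi_F=0$. So $\varphi_A=\varphi_B$ near zero. Both functions are entire, hence $A=B$. Now use \eqref{eq:ends}.
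\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Call a quantity \emph{shared} if it has the same value in both structures.

Consider Assumption 3(a). Apply Lemma \ref{lem:exact} to $(\mu_2,\mu_1)$ with error $F_+$, and to $(\mu_2^\vee,\mu_1^\vee)$ with error $F_+^\vee$. It follows that $c_2-c_1$ and $l_2-l_1$ are shared. The same holds on the left side.

Next put $\mu=\mu_1*\mu_{-1}^\vee$ and $F=F_+*F_-^\vee$. The law $F$ is symmetric, so
\[
P_1*P_{-1}^\vee=\mu*F,\qquad P_1^\vee*P_{-1}=\mu^\vee*F .
\]
By Lemma \ref{lem:exact}, $u(\mu)-u(\mu^\vee)=2(c_1-c_{-1})$ is shared. Formula \eqref{eq:formula} and its counterpart on the left express $\tau$ through these shared quantities.

Now consider Assumption 3(b), on the right side. Let $\varphi$ be the characteristic function of $F_1$, and let that of $F_2$ be $\varphi(\lambda t)$ with $\lambda>0$. We first show that $\lambda=\tilde\lambda$. We have
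\[
\varphi_{\mu_1}(t)\varphi(t)=\varphi_{\tilde\mu_1}(t)\tilde\varphi(t),\qquad
\varphi_{\mu_2}(t)\varphi(\lambda t)=\varphi_{\tilde\mu_2}(t)\tilde\varphi(\tilde\lambda t).
\]
Multiply the second identity by $\varphi_{\tilde\mu_1}(\tilde\lambda t)$ and use the first:
\[
\varphi(\lambda t)\,\varphi_{\mu_2}(t)\varphi_{\tilde\mu_1}(\tilde\lambda t)
=\varphi(\tilde\lambda t)\,\varphi_{\tilde\mu_2}(t)\varphi_{\mu_1}(\tilde\lambda t).
\]
If $\lambda\ne\tilde\lambda$, a change of scale gives
$\varphi(t)\varphi_U(t)=\varphi(at)\varphi_V(t)$ for some $a\in(0,1)$ and some compactly supported laws $U$ and $V$. Iterating,
\[
\varphi(t)\prod_{i<k}\varphi_U(a^it)=\varphi(a^kt)\prod_{i<k}\varphi_V(a^it).
\]
Let $k\to\infty$. The products converge to the characteristic functions of compactly supported laws $U_\infty$ and $V_\infty$, and we obtain $F_1*U_\infty=V_\infty$. Thus $F_1$ has bounded support, a contradiction.

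So $\lambda=\tilde\lambda$. After dividing the outcomes in bin 2 by $\lambda$, the two bins have the same error law in each structure. Lemma \ref{lem:exact}, applied to these bins and to their reflections, shows that $l_2/\lambda-l_1$ is shared. Applied to $(\mu_j,\mu_j^\vee)$, it shows that $c_1$ and $c_2$ are shared. Hence $l_1+l_2=2|c_2-c_1|$ is shared, and so are $l_1$ and $l_2$. By \eqref{eq:formula}, $m(0+)$ is shared. The left side is treated in the same way.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Take bins of unit length. Continuous laws $\mu_j$ supported on intervals that are adjacent within each side are generated by a uniform $X$ and an increasing $m$ built from their quantile functions. Let $N$ be standard normal. In (ii)--(iv) the two structures agree on the left side.

(i) Let $U_0$ be the uniform law on $[-\frac12,\frac12]$. Take $\mu_{-1}$ uniform on $[-1,0]$, $\mu_1$ uniform on $[0,1]$, and error law $U_0*N(0,1)$. Alternatively take $\tilde\mu_{\pm1}=\mu_{\pm1}*U_0$ and error law $N(0,1)$. The outcome laws agree, but $\tau=0$ and $\tilde\tau=-1$.

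(ii) Let $U$ and $U'$ have density $2x$ on $[0,1]$, with $U,U',N$ independent. In bin $j\ge1$, let $m(X)$ be distributed as $U+j-1$ and the error as $\frac23-U'+N$. Alternatively, let $\tilde m(X)$ be distributed as $\frac43-U'+j-1$ and the error as $U-\frac23+N$. Both errors have mean zero and the outcome laws agree, but $m(0+)=0$ and $\tilde m(0+)=\frac13$.

(iii) Let $X$ be uniform and $m(x)=x$ on $[0,2]$. Replacing $m$ on $[0,1]$ by $|2x-1|$ preserves continuity and $\mu_1$, but changes $m(0+)$.

(iv) On $[0,2]$ let $w(x)=10+2x$, and let $v(x)$ be either $1-|x-1|$ or $|x-1|$. Put $m=(w+v)/2$ and $\sigma=(w-v)/2$, and give $X$ a density proportional to $\sigma$. In both cases $m$ is increasing. The joint density of $Y$ and the event $J=j$ is proportional to
\[
\int_{j-1}^j\big(1\{v(x)\le y\}-1\{w(x)<y\}\big)\,dx,
\]
which is the same for both choices of $v$. Yet $m(0+)$ equals $5$ in one case and $5.5$ in the other.
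\end{proof}

\subsection*{S.3\quad Lemmas and proof for Theorem \ref{thm:upper}}

We need a quantitative version of Lemma \ref{lem:exact}. If $u(A)>u(B)$, then the density of $A$ is positive at $u(B)$, where that of $B$ vanishes. We detect this with a local polynomial boundary kernel.

Call $K:\mathbb R\to[0,\infty)$ a \emph{weight at scale} $\rho\in(0,1]$ if
\begin{equation}\label{eq:weight}
K\ge c\ \text{ on }[0,\rho],\qquad K(y)\le C(1+y/\rho)^{-2s-3}\ \text{ on }[0,W].
\end{equation}
Let $\pi_0,\dots,\pi_s$ be the orthonormal polynomials for $K$ on $[0,W]$, and put
\[
q(y)=\sum_{i=0}^s\pi_i(0)\pi_i(y),\qquad G=Kq .
\]
All zeros of the $\pi_i$ lie in $(0,W)$, so $G\ge0$ on $(-\infty,0]$. The Gram matrix with entries $\int_0^{W/\rho}K(\rho v)v^{i+j}dv$, $0\le i,j\le s$, is bounded below by $c$ times the Hilbert matrix. Hence $\rho q(y)$ is a polynomial in $y/\rho$ with bounded coefficients. Together with the reproducing property of $q$, this gives
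\begin{equation}\label{eq:kernel}
\int_0^WG(y)y^j\,dy=1\{j=0\}\quad(j\le s),\qquad
\int_0^W|G(y)|y^j\,dy\le C\rho^j\quad(j\le s+1).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let each of $A$ and $B$ be a convolution of two members of $\mathcal H$. Suppose their means differ by at most $1/M$ and $d=u(A)-u(B)\ge0$. Then $d\le W$, and for any weight at scale $\rho$,
\[
d\le C\rho^{s+1}+C\left|\int G(u(B)-x)\,d(A-B)(x)\right|.
\]
\end{lemma}

\begin{proof}
Let $g_A(y)$ be the density of $A$ at $u(A)-y$, and define $g_B$ similarly. Both functions vanish outside $(0,W)$. Both are Lipschitz on $\mathbb R$, being convolutions of a bounded function with one of bounded variation.

On $[0,1/M]$ we can write $g_A(y)=\int_0^yh_1(z)h_2(y-z)\,dz$, where $h_1$ and $h_2$ have $s$ bounded derivatives. Differentiating $s$ times gives
\[
g_A^{(s)}(y)=\sum_{i<s}h_1^{(s-1-i)}(y)\,h_2^{(i)}(0)+\int_0^yh_1(y-z)\,h_2^{(s)}(z)\,dz .
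\]
So $g_A^{(s)}$ is Lipschitz on $[0,1/M]$, and so is $g_B^{(s)}$.

A member of $\mathcal H$ has density at most $M$, so its mean is at least $1/(2M)$ from each end of its support. For $A$ and $B$ this distance is at least $1/M$. Since their means differ by at most $1/M$, the point $u(B)$ is at least $1/M$ above the lower end of the support of $A$. Therefore $d\le W$ and
\[
g_A(d)\ge M^{-2}\min(d,1/M)\ge cd .
\]

Put $\Delta(y)=g_A(y+d)-g_B(y)$, so that $\Delta(0)=g_A(d)$. Because $G\ge0$ on $(-\infty,0]$,
\[
\int G(u(B)-x)\,d(A-B)(x)\ge\int_0^WG(y)\Delta(y)\,dy .
\]
If $d\le1/(2M)$, then $\Delta$ differs from its Taylor polynomial of degree $s$ at $0+$ by at most $Cy^{s+1}$. This holds on $[0,1/(2M)]$ by smoothness, and on the rest of $[0,W]$ by boundedness. By \eqref{eq:kernel}, the last integral is then at least $cd-C\rho^{s+1}$.

If $d>1/(2M)$, we use $|\Delta(y)-\Delta(0)|\le Cy$ and obtain the lower bound $cd-C\rho$. This is at least $cd/2$ when $\rho$ is below a constant. For larger $\rho$ the claim follows from $d\le W$.
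\end{proof}

\begin{lemma}\label{lem:stable}
In the setting of \eqref{eq:AB}, let $\mu,\nu,\tilde\mu,\tilde\nu\in\mathcal H$. Suppose $d_1(P,\tilde P)$ and $d_1(Q,\tilde Q)$ are at most $C/\sqrt n$. Suppose also that $T\in[n^{-\kappa},n^\kappa]$ and $|\varphi_F|\ge n^{-1/8}$ on $[-T,T]$. Then for $n\ge n_0$ the means of $A$ and $B$ differ by at most $1/M$, and
\[
|u(A)-u(B)|\le C\rho_n(T)^{s+1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cross} and $\kappa\le1/48$,
\begin{equation}\label{eq:L2}
\|\varphi_A-\varphi_B\|_{L^2[-T,T]}\le Cn^{1/8}(1+T)n^{-1/2}\le n^{-1/4}.
\end{equation}

\emph{Step 1: the means.} Let $b$ be the absolute difference of the means, and let $t_0=n^{-\kappa}$. Both variances are at most $W^2$, so
\[
|\varphi_A(t)-\varphi_B(t)|\ge|e^{itb}-1|-W^2t^2 .
\]
The mean square of $|e^{itb}-1|$ over $[0,t_0]$ is $2\{1-\sin(t_0b)/(t_0b)\}$, which is at least $c\min(1,t_0b)^2$. Hence
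\[
c\min(1,t_0b)\le W^2t_0^2+n^{-1/4}t_0^{-1/2}\le Ct_0^2 .
\]
For large $n$ this gives $b\le Ct_0\le1/M$. From now on we may assume $d=u(A)-u(B)\ge0$, since the other case is symmetric.

\emph{Step 2: a band-limited weight.} Put
\[
r=2s+4,\qquad c_0=\frac1{128r},\qquad
x=\max\Big(1,\frac{\log n}T\Big),\qquad
k=\Big\lfloor\frac{c_0\log n}{\log(ex)}\Big\rfloor .
\]
If $k$ is below a constant $k_0$, then $\rho_n(T)\ge c$ and the claim follows from $d\le W$. So we may take $k$ large. Define
\[
R=\frac{2rk}T,\qquad
L=\begin{cases}W,&T<\log n,\\ 8R,&T\ge\log n,\end{cases}
\qquad \rho=\frac L{k^2}.
\]
Then $\rho\asymp\rho_n(T)$ and $\rho\le1$. Moreover $\rho T\le C/k\le1$. When $T<\log n$, this last bound follows from $k\ge c_0Tx/\{2\log(ex)\}\ge c_0T/2$.

Let $p$ be the polynomial of degree $k-1$ defined by
\[
p(L\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2,
\]
and set
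\[
K(y)=p(y)^r\Big(\frac{\sin(y/R)}{y/R}\Big)^{2rk}.
\]
Since $r$ is even, $K\ge0$ on $\mathbb R$. We check \eqref{eq:weight}.

On $[0,\rho]$ we have $p\ge4/\pi^2$, and the second factor of $K$ is at least $1-(\rho T)^2/(12rk)\ge1/2$. On $[0,L]$ we have $0\le p(y)\le\min(1,\rho/y)$, so $K(y)\le\min(1,\rho/y)^r$. The range $L<y\le W$ occurs only if $L=8R$. There, by (F1),
\[
K(y)\le\Big(\frac{4y}L\Big)^{rk}\Big(\frac Ry\Big)^{2rk}
=\Big(\frac L{16y}\Big)^{rk}\le\Big(\frac\rho y\Big)^r .
\]
So $K$ is a weight at scale $\rho$.

\emph{Step 3: the size of the kernel.} Let $H=\max(L,R)$ and $Z(y)=\max(1,|y|/H)$. For every real $y$,
\[
|p(y)|\le\Big(\frac{6HZ}L\Big)^k,\qquad
\Big|\frac{\sin(y/R)}{y/R}\Big|\le\frac1Z,\qquad
|q(y)|\le\frac C\rho\Big(\frac{k^2HZ}L\Big)^s,
\]
where the first bound uses (F1). Consequently
\[
|G(y)|\le C\rho^{-1}(6H/L)^{2rk}Z(y)^{-1}.
\]
We have $H/L\le x$ and $6x\le(ex)^2$, so $(6H/L)^{2rk}\le n^{4rc_0}=n^{1/32}$. Also $H\le Cn^\kappa\log n$. It follows that
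\[
\|G\|_2\le C\rho^{-1}n^{1/32+\kappa/2}\sqrt{\log n}.
\]

The function $G$ is entire of exponential type $2rk/R=T$. By (F2), Fourier inversion and \eqref{eq:L2},
\[
\Big|\int G(u(B)-y)\,d(A-B)(y)\Big|\le n^{-1/4}\|G\|_2\le\rho^{-1}n^{-1/8}
\]
for large $n$. Finally, $\rho\ge cn^{-\kappa}(\log n)^{-2}$ and $(s+2)\kappa=1/16$. So the right side is at most $\rho^{s+1}$ for large $n$, and Lemma \ref{lem:kernel} completes the proof.
\end{proof}

\begin{lemma}\label{lem:laplace}
In the setting of \eqref{eq:AB}, let $\mu,\nu,\tilde\mu,\tilde\nu\in\mathcal H$, and let $F$ be of Laplace type $\gamma$. Suppose the pairs $(P,\tilde P)$ and $(Q,\tilde Q)$ are within $C/\sqrt n$ in $d_1$ and within $\zeta=C\sqrt{\log n/n}$ in $d_2$. Then for $n\ge n_0$,
\[
|u(A)-u(B)|\le C\zeta^{(2s+2)/(2s+2\gamma+1)} .
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:stable} with $T=1$ shows that the means differ by at most $1/M$. Assume again that $u(A)\ge u(B)$.

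Let $\rho=\zeta^{2/(2s+2\gamma+1)}$. Take $K(y)=K_0(y/\rho)$, where $K_0\ge0$ is a fixed smooth function that equals one on $[0,1]$ and vanishes outside $[-1,2]$. Then $g(x)=G(u(B)-x)$ is supported on an interval of length $3\rho$, and $\|g^{(i)}\|_1\le C\rho^{-i}$ for $i\le\gamma$.

Put $\psi=(1-\varsigma^2\partial^2)^{\gamma/2}g$. Then $\psi*F=g$, and so
\[
\int g\,d(A-B)=\int\psi\,d\{(A-B)*F\}.
\]
The function $\psi$ has a primitive $\Psi=\Psi_0+\Psi_1$, where $\Psi_0'=g$ and $\Psi_1$ is a linear combination of $g',g''',\dots,g^{(\gamma-1)}$. The total variation of $\Psi_0$ is at most $C$. The function $\Psi_1$ has total variation at most $C\rho^{-\gamma}$ and vanishes outside an interval of length $3\rho$.

The density of $P$ is at most $M$. Hence $|P(I)-\tilde P(I)|\le2\zeta$ for every interval $I$, and $|P(I)-\tilde P(I)|\le\zeta(2\sqrt{3M\rho}+\zeta)$ if $I$ has length at most $3\rho$. Integration by parts gives
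\[
\sup_x\Big|\int\Psi(y+x)\,d(P-\tilde P)(y)\Big|
\le C\zeta+C\rho^{-\gamma}\zeta(\sqrt\rho+\zeta)\le C\rho^{s+1}.
\]
The density $h$ of $\tilde\nu$ has total variation at most $2M+M^2$ on $\mathbb R$, and
\[
\int\psi\,d\{(P-\tilde P)*\tilde\nu\}
=-\int\Big[\int\Psi(y+x)\,d(P-\tilde P)(y)\Big]dh(x).
\]
This is $O(\rho^{s+1})$, and the second term of \eqref{eq:cross} is bounded in the same way. Now apply Lemma \ref{lem:kernel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $E\,d_1(\mathbb P_j,P_j)^2\le1/n$. By Markov's inequality and the choice of $z_n$, each of the eight conditions in \eqref{eq:accept} fails for the true structure with probability at most $\alpha/8$. On the event that all of them hold, $\tau\in\mathrm{CI}_n$. On that event, by (F4), any accepted structure satisfies
\[
d_1(P_j,\tilde P_j)\le C/\sqrt n,\qquad d_2(P_j,\tilde P_j)\le C\sqrt{\log n/n}.
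\]

Both distances are invariant under reflection, and so is $\mathcal H$. By symmetry of the errors, $P_j^\vee=\mu_j^\vee*F_+$ for $j=1,2$, and likewise in the second structure. We may therefore apply Lemma \ref{lem:stable} or Lemma \ref{lem:laplace} to any two of $\mu_1,\mu_2,\mu_1^\vee,\mu_2^\vee$.

Let $\delta$ be the resulting bound. By \eqref{eq:ends}, the four numbers
\[
u(\mu_j)-u(\tilde\mu_j),\qquad u(\mu_j^\vee)-u(\tilde\mu_j^\vee)\qquad(j=1,2)
\]
are within $\delta$ of one another. Thus
\[
|c_j-\tilde c_j|\le\delta/2,\qquad |(l_2-l_1)-(\tilde l_2-\tilde l_1)|\le2\delta .
\]
If $c_2-c_1$ and $\tilde c_2-\tilde c_1$ have different signs, then
\[
|l_2-l_1|+|\tilde l_2-\tilde l_1|\le2|c_2-c_1|+2|\tilde c_2-\tilde c_1|\le2\delta .
\]
In either case \eqref{eq:formula} yields $|m(0+)-\tilde m(0+)|\le3\delta/2$. The left side is the same. So every accepted effect is within $3\delta$ of $\tau$, which proves (i) and (ii).
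\end{proof}

\subsection*{S.4\quad Lemmas and proofs for Theorem \ref{thm:lower} and Corollary \ref{cor:rates}}

\begin{lemma}\label{lem:match}
There is $c>0$, depending only on $(s,M)$, with the following property. For every integer $k\ge1$ and every $L\in(0,1]$, put $\delta=c(L/k^2)^{s+1}$. Then there is a density $\tilde h\in\mathcal H$ with support $[-\delta,1]$ such that $D=\tilde h-1_{[0,1]}$ vanishes outside $[-L,L]$ and satisfies
\[
\|D\|_1\le2L^{s+1},\qquad \int D(x)x^i\,dx=0\quad(0\le i<k).
\]
\end{lemma}

\begin{proof}
Let $N=k+s$. On polynomials $p$ of degree less than $N$, consider the functional
\[
\ell(p)=\int_{-\delta}^0p^{(s)}(x)\,dx .
\]
All norms below are taken on $[0,L]$. By (F1), $|p|$ is at least half its maximum on an interval of length $L/(4N^2)$. So $\|p\|_\infty\le(8N^2/L)\|p\|_1$. Expanding $p^{(s)}$ at zero and using (F1) repeatedly,
\[
|\ell(p)|\le\delta\,(2N^2/L)^s\,e^{2N^2\delta/L}\,\|p\|_\infty\le Cc\,\|p\|_1,
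\]
where $C$ depends only on $s$ as long as $c\le1$.

By the Hahn--Banach theorem there is a function $w$, supported on $[0,L]$, with $\|w\|_\infty\le Cc$ and $\int wp=\ell(p)$ for all such $p$. Since $\ell$ vanishes on polynomials of degree less than $s$, the $s$-fold primitive $v$ of $(-1)^{s+1}w$, taken from zero, is also supported on $[0,L]$. Integration by parts gives $\int vp^{(s)}=-\ell(p)$. Moreover $|v^{(i)}|\le CcL^{s-i}$ for $i\le s$.

Put $\tilde h=1_{[-\delta,1]}+v$. Then $D=1_{[-\delta,0)}+v$ annihilates all polynomials of degree less than $k$. In particular $\tilde h$ integrates to one. If $Cc\le1-1/M$, then $\tilde h\in\mathcal H$ and $\|D\|_1\le2L^{s+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let the first structure have $\mu_{-2},\mu_{-1},\mu_1,\mu_2$ uniform on $[-2,-1]$, $[-1,0]$, $[0,1]$ and $[1,2]$. In the second, replace $\mu_1$ by the law with density $\tilde h$. Both arise from an increasing $m$ and a running variable that is uniform within bins. Their effects differ by $\delta$. They differ only in bin 1, where $\tilde P_1-P_1=D*F$.

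If the total variation distance between the two samples is at most $1/3$, then every estimator has error at least $\delta/2$ with probability at least $1/3$ under one of the two structures. We choose $k$ and $L$ accordingly.

(i) Since $\varphi\in L^2$, the law $F$ has a density $f$. Let $V$ be the de la Vall\'ee Poussin kernel, whose Fourier transform equals one on $[-T,T]$, vanishes outside $[-2T,2T]$ and is linear in between. It satisfies $\|V\|_1\le3$. By (F3),
\[
\|f-f*V\|_1\le C(1+1/T)n^{-2}.
\]
By Taylor's formula, the vanishing moments of $D$ and (F2),
\[
\|D*V\|_1\le\|D\|_1\frac{L^k}{k!}\|V^{(k)}\|_1\le6\Big(\frac{2eTL}k\Big)^k .
\]
Take
\[
x=\max\Big(1,\frac{\log n}T\Big),\qquad
L=\min\Big(1,\frac{\log n}T\Big),\qquad
k=\Big\lceil\frac{11\log n}{\log(ex)}\Big\rceil .
\]
Then $TL=(\log n)/x$. Since $\sqrt{ex}\,\log(ex)\le2x$ for $x\ge1$, we have $2eTL/k\le(ex)^{-1/2}$. Hence $\|D*V\|_1\le6n^{-5}$, and
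\[
n\|D*f\|_1\le2n\|f-f*V\|_1+n\|D*V\|_1\to0 .
\]
Finally $L/k^2\ge c\rho_n(T)$.

(ii) The density $f$ is $e^{-|y|/\varsigma}$ times a polynomial in $|y|$ with positive coefficients. The derivative $f^{(\gamma-2)}$ is Lipschitz, and $|f^{(\gamma)}|\le Cf$ away from zero. Also $f(y-x)\asymp f(y)$ for $|x|\le1$. Take $k=\gamma$. Taylor's formula gives
\[
|D*f(y)|\le
\begin{cases}
C\|D\|_1L^{\gamma-1},&|y|\le2L,\\
C\|D\|_1L^{\gamma}f(y),&|y|>2L.
\end{cases}
\]
The density of $P_1$ is at least $cf$, so $\chi^2(\tilde P_1,P_1)\le CL^{2s+2\gamma+1}$. Let $L$ be a small multiple of $n^{-1/(2s+2\gamma+1)}$. Then the total variation distance between the samples is at most $1/3$, and $\delta\asymp L^{s+1}$.

(iii) Take $k=2$ and $L=1$. The two structures have the same mean in every bin, so a linear smoother has the same expectation under both. Its absolute bias is at least $\delta/2$ under one of them.
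\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
The upper bounds come from Theorem \ref{thm:upper}, applied to the midpoint of $\mathrm{CI}_n$. The lower bounds come from Theorem \ref{thm:lower}, since $\alpha<1/3$.

(i) If the variance is at most $\sigma^2$, then $\varphi(t)\ge1-\sigma^2t^2/2$. So $T=1/\sigma$ is allowed in Theorem \ref{thm:upper}(i). For $N(0,\sigma^2)$, the value $T=4\sqrt{\log n}/\sigma$ is allowed in Theorem \ref{thm:lower}(i). For both values,
\[
\rho_n(T)\asymp\{\log(e\sigma\log n)/\log n\}^2 .
\]

(ii) The stable laws have $\varphi(t)=e^{-|t|^\beta}$, and $t_3$ has $\varphi(t)=(1+\sqrt3|t|)e^{-\sqrt3|t|}$, up to scale. A finite scale mixture of normals has $\varphi$ equal to a finite mixture of functions $e^{-at^2}$ with $a>0$. Put $\beta=1$ for $t_3$, and $\beta=2$ for normal laws and their mixtures. In each case a small multiple of $(\log n)^{1/\beta}$ is allowed in Theorem \ref{thm:upper}(i), and a large multiple is allowed in Theorem \ref{thm:lower}(i). By \eqref{eq:rho}, for either multiple $\rho_n(T)$ has order $(\log\log n/\log n)^2$ if $\beta>1$, and order $(\log n)^{-1-1/\beta}$ if $\beta\le1$. The Laplace entry is part (ii) of the two theorems with $\gamma=2$.
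\end{proof}

\end{document}
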